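# Common nondominated locations: for convex criteria in dimension at least four, Tverberg's bound holds only for prime powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous, strictly quasiconvex, inf-compact criteria on $\mathbb R^d$ with a closed convex feasible region, and ask when they can be split into $r$ groups that have a common weakly efficient location. For Euclidean distances, Tverberg's theorem says that $(d+1)(r-1)+1$ criteria suffice. We show that this number suffices for the whole class if $d\le 2$ or $r$ is a prime power. Our main result is that, for every $r$ that is not a prime power, it fails already in $\mathbb R^4$, with smooth strongly convex criteria. For such $r$, at least $\lfloor (d+1)/5\rfloor$ additional criteria are needed in $\mathbb R^d$, and a constrained form of the bound fails in $\mathbb R^5$ for a single norm. For these $r$, dimension three remains open.

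*Keywords:* Location; Multicriteria; Weak efficiency; Tverberg's theorem

## 1. Introduction

A location chosen under several scenarios is usually required to be nondominated. This requirement can be fragile, since it may rest on very few of the scenarios. A stronger guarantee is that the location be nondominated for each of $r$ disjoint groups of scenarios. It then stays nondominated after any $r-1$ scenarios are discarded.

The underlying problem is
$$v\text{-}\min_{y\in Y}\,(F_1(y),\dots,F_k(y)),\qquad Y\subseteq\mathbb R^d. \tag{1}$$
If the $F_i$ are Euclidean distances to demand points, the nondominated set is their convex hull, or its projection onto $Y$ [2,3]. Much of the literature studies how far this picture survives for other criteria. The projection property holds for any single norm in the plane [4]. Puerto and Rodríguez-Chía [1] allow different norms, and indeed strictly quasiconvex criteria. They build the planar solution set from subproblems with three criteria, or with two when $Y$ misses the unconstrained solution set. These are analogues of Carathéodory's theorem; see [5,6] for higher dimensions and [7] for the parametrization by weights.

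The guarantee described above corresponds to Tverberg's theorem [8], whose planar case is due to Birch [9]: any $(d+1)(r-1)+1$ points of $\mathbb R^d$ can be split into $r$ groups with intersecting convex hulls. Its extension to continuous images of a simplex is true when $r$ is a prime power [10–12]. For other $r$ it is false in high dimension, by work of Özaydin, Gromov, Mabillard and Wagner, and Blagojević, Frick and Ziegler [11,13–16]. The lowest dimension reached in the literature known to us is $2r+1\ge13$ [17]. These counterexamples, and later ones [18,19], use the $r$-fold Whitney trick, which gives no convexity.

Let $T(d,r)$ be the number of criteria needed to guarantee a splitting in problem (1), for continuous, strictly quasiconvex, inf-compact criteria and closed convex $Y$. We prove that
$$T(d,r)=(d+1)(r-1)+1\quad\text{if } d\le2 \text{ or } r \text{ is a prime power},$$
$$T(d,r)\ge(d+1)(r-1)+1+\left\lfloor\tfrac{d+1}5\right\rfloor\quad\text{if } r \text{ is not a prime power}.$$
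Thus, in each fixed dimension $d\ge4$, Tverberg's bound is valid exactly for prime powers. The second statement is the main result. Its proof uses neither the Whitney trick nor equivariant obstruction theory.

Section 2 fixes the model. Section 3 contains the positive results. Section 4 constructs the counterexamples, including a constrained one with a single norm. Section 5 concludes, and the proofs of three technical lemmas are collected in the Appendix.

## 2. The model

A *criterion* is a continuous function $F:\mathbb R^d\to\mathbb R$ with compact convex lower level sets, such that $F(z)<F(y)$ implies $F<F(y)$ on the segment $[z,y)$. This is the class of [1], taken in $\mathbb R^d$ and with continuity required. The region $Y$ is nonempty, closed and convex. For nonempty $I\subseteq\{1,\dots,k\}$, put
$$\mathrm{WE}(F_I;Y)=\{y\in Y:\text{ no } z\in Y \text{ has } F_i(z)<F_i(y)\text{ for all } i\in I\}.$$
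We omit $Y$ when $Y=\mathbb R^d$, and we omit $I$ when it contains all indices.

**Definition 2.1.** Let $r\ge2$. A partition $I_1,\dots,I_r$ of $\{1,\dots,k\}$ is an *efficient $r$-partition* if $\bigcap_j\mathrm{WE}(F_{I_j};Y)\neq\emptyset$. We let $T(d,r)$ be the least $k$ for which every problem (1) has one.

We use three elementary facts.

1. $\mathrm{WE}(F_I;Y)$ increases with $I$, so it suffices to find disjoint groups.
2. Weak efficiency is a local property, by strict quasiconvexity. Hence $\mathrm{WE}(F_I;Y)\cap\operatorname{int}Y\subseteq\mathrm{WE}(F_I)$. Also $\mathrm{WE}(F_I;Y\cap B)\subseteq\mathrm{WE}(F_I;Y)$ if $B$ is a closed ball whose interior contains all the sets $\{F_i\le F_i(y_0)\}$ for some $y_0\in Y$. In existence proofs we may therefore take $Y$ compact.
3. For convex criteria, $\mathrm{WE}(F_I)$ consists of the minimizers of the convex combinations of the $F_i$, $i\in I$.

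Let $\Delta$ be the simplex of probability vectors on $k$ vertices. A continuous map $f:\Delta\to\mathbb R^d$ is an *almost $r$-embedding* if no $r$ points with pairwise disjoint supports have the same image. By compactness, this property survives small uniform perturbations. The next result is known.

**Theorem 2.1** ([10–12]). *If $r$ is a prime power and $k=(d+1)(r-1)+1$, there is no almost $r$-embedding $\Delta\to\mathbb R^d$.*

## 3. The planar problem and the prime power case

### 3.1. Arbitrary feasible regions

The planar case rests on a version of Birch's theorem for vector fields, proved in the Appendix.

**Lemma 3.1.** *Let $r\ge4$, and let $g_1,\dots,g_{3r-2}:\mathbb R^2\to\mathbb R^2$ be continuous, with $g_i(w)-w$ bounded. Then there are a point $w$ and a partition $I_1,\dots,I_r$ such that $0\in\operatorname{conv}\{g_i(w):i\in I_j\}$ for all $j$.*

**Theorem 3.1.** *If $d\le2$ or $r$ is a prime power, then $T(d,r)=(d+1)(r-1)+1$.*

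**Proof.** The lower bound is the sharpness of Tverberg's theorem. Let $k=(d+1)(r-1)+1$ and let $Y$ be compact.

Suppose that $r$ is a prime power. Adding constants, assume $F_i>0$, and put $q(\lambda,y)=\max_i\lambda_iF_i(y)$. Every minimizer of $q(\lambda,\cdot)$ on $Y$ lies in $\mathrm{WE}(F_{\operatorname{supp}\lambda};Y)$. The sets
$$\{y\in Y:q(\lambda,y)<\min_Yq(\lambda,\cdot)+\varepsilon\}$$
are convex, and membership of a fixed $y$ is an open condition on $\lambda$. A partition of unity gives a continuous selection $\Delta\to Y$. Apply Theorem 2.1 to it and let $\varepsilon\to0$ along a subsequence.

If $d=1$, order the criteria by chosen minimizers $m_1\le\dots\le m_{2r-1}$ on $Y$. Then $m_r$ is weakly efficient for each group $\{j,2r-j\}$.

Finally, let $d=2$ and $r\ge4$. Let $G_i(y)$ be the convex hull of the unit vectors $g$ such that $\langle g,z-y\rangle\le0$ whenever $F_i(z)<F_i(y)$. This map has nonempty compact convex values and closed graph. Since strict level sets are open,
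$$\langle g,z-y\rangle<0\quad\text{if } g\in G_i(y)\text{ and }F_i(z)<F_i(y). \tag{2}$$
Let $\Pi$ be the Euclidean projection onto $Y$. By Cellina's approximate selection theorem [20], there are continuous maps $h_i$ whose graphs lie within $\varepsilon$ of the graphs of $G_i\circ\Pi$.

Apply Lemma 3.1 to $h_i(w)+w-\Pi w$ and let $\varepsilon\to0$. The resulting points stay bounded. We obtain $w$, $y=\Pi w$, and a partition with $y-w\in\operatorname{conv}\bigcup_{i\in I_j}G_i(y)$ for all $j$. Since $\langle y-w,z-y\rangle\ge0$ for $z\in Y$, (2) gives $y\in\mathrm{WE}(F_{I_j};Y)$. $\square$

### 3.2. The case $\mathrm{WE}(F)\cap Y=\emptyset$

As in [1, Theorem 4.1], this case behaves as if the dimension were lower by one.

**Corollary 3.1.** *Let $d\ge2$, and suppose that $d=2$ or $r$ is a prime power. If $\mathrm{WE}(F)\cap Y=\emptyset$ and $k\ge d(r-1)+1$, there is an efficient $r$-partition.*

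**Proof.** Take $Y$ compact. If it lies in a hyperplane, apply Theorem 3.1 there. Otherwise, add $r-1$ copies of the gauge of $Y$ about an interior point, and apply Theorem 3.1 to obtain a common point $y$. Some group contains no copy, so $y\in\partial Y$.

If $z\in Y$ strictly improved all the original criteria of a group, a nearby interior point would improve the gauge as well. Hence every group contains an original criterion, and the copies can be removed. $\square$

## 4. The problem in dimension four and higher

Throughout this section $r$ is not a prime power, so $r\ge6$.

**Theorem 4.1.** *Let $r$ not be a prime power, let $d\ge4$ and $\varepsilon>0$, and put $k=(d+1)(r-1)+\lfloor(d+1)/5\rfloor$. There are points $a_i\in\mathbb R^d$ and smooth strongly convex criteria $F_1,\dots,F_k$, with $\|F_i-|\cdot-a_i|^2\|_{C^2}<\varepsilon$, that have no efficient $r$-partition for $Y=\mathbb R^d$.*

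**Remark 4.1.** The map $\lambda\mapsto\arg\min\sum\lambda_iF_i$ is then an almost $r$-embedding. The almost $r$-embeddings of [18, Theorem 1] have at most $(d+1)(r-1)+(d-2r)/(r+1)$ vertices. So Theorem 4.1 improves on [17,18] even when convexity is disregarded.

We first reduce the theorem to the construction of a triangular map. We then express the obstruction to that construction as a loop, show that the loop is a product of commutators, and use one coordinate to remove the commutators.

### 4.1. Triangular maps

Call $f:\Delta\to\mathbb R^d$ *triangular* if
$$f_t(\lambda)=\sum_i\lambda_i\,\varphi_{it}\big(f_1(\lambda),\dots,f_{t-1}(\lambda)\big),\qquad t=1,\dots,d,$$
with bounded continuous $\varphi_{it}$. For an almost $r$-embedding we may assume, by approximation on a bounded set, that $\varphi_{it}=c_{it}+\varphi^\circ_{it}$. Here $c_{it}$ is constant, $\varphi^\circ_{i1}=0$, and the other $\varphi^\circ_{it}$ are smooth with compact support. Write $c_i=(c_{it})_t$.

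**Lemma 4.1.** *Let $f$ be such an almost $r$-embedding. Let $\chi_i$ be smooth, compactly supported, and equal to $1$ on the ball of radius $2\max_j|c_j|+2$ about the origin. For suitable $\delta_1,\dots,\delta_d\in(0,1]$ and $a_{it}=\delta_tc_{it}$, the functions*
$$F_i(z)=|z-a_i|^2-2\chi_i(z-a_i)\sum_t(z_t-a_{it})\,\delta_t\,\varphi^\circ_{it}\Big(\frac{z_1}{\delta_1},\dots,\frac{z_{t-1}}{\delta_{t-1}}\Big) \tag{3}$$
*are strongly convex and have no efficient $r$-partition in $\mathbb R^d$. The second term can be made arbitrarily small in $C^2$.*

**Proof.** Let $\psi_{it}(z)=\delta_t\varphi^\circ_{it}(z_1/\delta_1,\dots,z_{t-1}/\delta_{t-1})$. Put $\delta_1=1$ and choose successively $\delta_t\le\delta_{t-1}$ with $\|\psi_{it}\|_{C^2}\le\varepsilon\delta_{t-1}$. The second term of (3) is then $O(\varepsilon)$ in $C^2$, so $F_i$ is strongly convex for small $\varepsilon$.

The minimizer $z$ of $\sum\lambda_iF_i$ is within $O(\varepsilon)$ of $\sum\lambda_ia_i$, where all the cutoffs equal $1$. Stationarity gives
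$$z_t-\sum_i\lambda_i\big(a_{it}+\psi_{it}(z)\big)=\sum_{s>t}\sum_i\lambda_i(z_s-a_{is})\,\partial_t\psi_{is}(z)=O(\varepsilon\delta_t).$$
By induction on $t$, $z_t/\delta_t\to f_t(\lambda)$ uniformly as $\varepsilon\to0$. So $\lambda\mapsto z$ is an almost $r$-embedding for small $\varepsilon$, and fact 3 of Section 2 applies. $\square$

The join construction of [16, Lemma 5.2] can be kept triangular.

**Lemma 4.2.** *Triangular almost $r$-embeddings with $k$ and $k'$ vertices, into $\mathbb R^d$ and $\mathbb R^{d'}$, yield one with $k+k'$ vertices into $\mathbb R^{d+d'+1}$.*

**Proof.** Send $m\lambda\oplus(1-m)\lambda'$ to $(m,\,m^2f(\lambda),\,(1-m)^2f'(\lambda'))$. An $r$-fold coincidence would give one for $f$ or for $f'$. The nonzero coefficients of the middle block are $m\,\varphi_{it}(\cdot/m^2)$, which extend continuously by $0$ at $m=0$. The last block is analogous. $\square$

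### 4.2. An auxiliary problem with $2r-1$ points

Put $n=r-1$ and $V=\{o\}\cup A$, where $|A|=2n$, and fix $p\in A$. A *state* is a pair $(x,b)\in\mathbb R^V\times\mathbb R^V$.

A *packing* is an $r$-tuple $\mu=(\mu_1,\dots,\mu_r)$ of probability vectors on $V$ with disjoint supports, called its *parts*. Since $|V|=2r-1$, some part is a single vertex. If only one part is, all the others have exactly two vertices.

Write $x(\mu_j)=\sum_v\mu_{jv}x_v$, and similarly for $b$. The packing is *balanced* if all the $b(\mu_j)$ are equal. Their common value is then the median of $b$, because each part has a vertex weakly on either side of it. For $K>0$, put
$$M=\max_jx(\mu_j),\qquad R=M-\min_jx(\mu_j),$$
$$S=M-\min_j\big[x(\mu_j)+K(1-\mu_{jo}-\mu_{jp})\big].$$
We call $(R,S)$ the *reading* of the packing, and we set $y^0=(2,1)$.

**Definition 4.1.** A continuous family of states over a compact space is *good* if, for all sufficiently large $K$, no balanced packing of any of its members has reading $y^0$.

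Let $\mathcal B$ be the set of states all of whose balanced packings have $R>2$. Compact families in $\mathcal B$ are good.

The set $\mathcal B$ is path connected and simply connected. Indeed, packings form a polyhedron of dimension $r-1$, and making both $x$ and $b$ constant on the parts of a given packing imposes $2(r-1)$ independent equations. So the states having a balanced packing with $R=0$ form a closed semialgebraic set of codimension at least $r-1\ge3$, whose complement is simply connected. Multiplying $x$ by a large factor moves any compact subset of that complement into $\mathcal B$, and factors $\ge1$ preserve $\mathcal B$.

Let $\Gamma$ be the group of good loops based at a point of $\mathcal B$, modulo good homotopies. Every good path with both ends in $\mathcal B$ defines an element of $\Gamma$.

**Interval states.** A *side* is an $n$-element set $U\subset A$ containing $p$; put $L=A\setminus U$. Let $\mathcal I_U$ consist of the states with $x_o=b_o=0$, $b>0$ on $U$, and $b<0$ on $L$. To $v\in A$ attach the interval $J_v$ with center $c_v=-x_v/b_v$ and radius $\rho_v=1/|b_v|$. This identifies $\mathcal I_U$ with the space of all systems of nondegenerate compact intervals.

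The balanced packings of such a state consist of $\{o\}$ and a perfect matching between $U$ and $L$. The edge $ul$ has $x$-value
$$X_{ul}=\frac{c_l-c_u}{\rho_u+\rho_l}.$$
Thus:

- $|X_{ul}|\le1$ if and only if $J_u$ meets $J_l$;
- $X_{ul}=-1$ if and only if the left end of $J_u$ is the right end of $J_l$;
- $X_{ul}=1$ if and only if the right end of $J_u$ is the left end of $J_l$.

A matching is *feasible* if all its edges have $|X|\le1$. On a compact subset of $\mathcal I_U$ and for large $K$, the minimum in $S$ is attained at $\{o\}$, so $S=M$. Hence a compact family in $\mathcal I_U$ is good exactly when no member has a feasible matching containing both an edge with $X=1$ and an edge with $X=-1$.

A state of $\mathcal I_U$ is *clear* if no feasible matching contains an edge with $X=-1$. Its *tail* is the path that divides all lengths by $t\ge1$, keeping the left ends of the $J_u$ and the right ends of the $J_l$ fixed. This multiplies every $X+1$ by $t$. So the tail stays clear and eventually enters $\mathcal B$. It does not leave $\mathcal B$ again, because each $R$ is a convex function of $t$ with value $1$ at $t=0$.

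By attaching tails, every good path in $\mathcal I_U$ with clear ends receives a *class* in $\Gamma$. Classes are multiplicative and invariant under good homotopies with clear ends. A path of clear states has class $1$.

**Definition 4.2.**

(a) $D_U$ is the class of a path in $\mathcal I_U$ along which all edges have $X<1$, which starts with all $|X|<1$ and ends with no feasible matching.

(b) Let $\pi$ be a perfect matching between $U$ and $L$. A state is a *$\pi$-wall* if all edges of $\pi$ have $-1\le X<1$, at least one has $X=-1$, and no other feasible matching has an edge with $X=-1$. It is *separated* if the sets $J_u\cup J_{\pi(u)}$ are pairwise disjoint. We let $\alpha_U(\pi)$ be the class of a short path that crosses a separated $\pi$-wall from the side where $\pi$ is feasible to the side where it is not.

The following lemma is proved in the Appendix.

**Lemma 4.3.**

(i) *$D_U$ and $\alpha_U(\pi)$ do not depend on the choices made.*

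(ii) *$D_U$ is the product, in some order, of the $\alpha_U(\pi)$ over all perfect matchings between $U$ and $L$.*

(iii) *If $ul\in\pi$, $u\ne p$ and $U'=(U\setminus\{u\})\cup\{l\}$, then $\alpha_{U'}(\pi)=\alpha_U(\pi)^{-1}$.*

(iv) *$D_U=:D$ does not depend on $U$. There is a continuous family of states $\sigma(y)$, $|y-y^0|\le1/5$, such that every balanced packing of $\sigma(y)$ has reading $y$ for all $K\ge2$. Its restriction to a circle about $y^0$ represents $D^{\pm1}$ up to conjugacy.*

The next lemma is the only place where the arithmetic of $r$ is used. Its relations have the form of those defining two-row Specht modules [21]. Coprime binomial coefficients also underlie the counterexamples in [18].

**Lemma 4.4.** *$D$ is a product of conjugates of commutators $[\alpha_U(\pi),\alpha_U(\pi')]$, where the side $U$ may vary from factor to factor.*

**Proof.** Work additively in the abelianization of the subgroup generated by all the $\alpha_U(\pi)$. Let $1\le i\le n-1$, and fix $Z\subset A$ with $p\in Z$ and $|Z|=n-i$. Sum (ii) over the $\binom{n+i}{i}$ sides containing $Z$.

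Every perfect matching of $A$ has an edge disjoint from $Z$. Reversing one such edge pairs off the occurrences of that matching, and the paired terms cancel by (iii). Using (iv), we obtain
$$\binom{r-1+i}{i}D=0\qquad(1\le i\le r-2). \tag{4}$$
For $i=1$ the coefficient is $r$. Let $q$ be a prime dividing $r$, and let $q^e$ be its highest power dividing $r$. Since $r$ is not a prime power, $i=q^e\le r/2$ is allowed in (4). By Lucas' theorem, that coefficient is congruent to $r/q^e\not\equiv0\pmod q$. So the coefficients have greatest common divisor $1$, and $D=0$ in the abelianization.

Thus $D$ lies in the normal closure of the commutators of the generators. The union of two perfect matchings is bipartite, so they have a common side. By (iii), changing the side of a generator changes it at most to its inverse. The result follows. $\square$

**Example 4.1.** For $r=6$, (4) gives $6D=21D=56D=0$, and $2\cdot56-5\cdot21-6=1$. The construction below then produces $26$ strongly convex criteria on $\mathbb R^4$ with no efficient $6$-partition.

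### 4.3. Removing the commutators

Let $\mathcal F_U\subset\mathcal I_U$ be the convex set of states with
$$x_p=0,\quad b_p=\tfrac1{10},\quad x=-3\text{ on }U\setminus\{p\},\quad x=3\text{ on }L,\quad |b_v|\ge1\text{ on }A\setminus\{p\}.$$
The vector $x$ is constant on $\mathcal F_U$, and the edges at $p$ have $0<X\le3/11$. The next lemma is also proved in the Appendix.

**Lemma 4.5.** *For each side $U$, all the $\alpha_U(\pi)$ are classes of good loops in $\mathcal F_U$ based at one clear state.*

**Proposition 4.1.** *There are $K\ge3$ and bounded continuous maps $x:\mathbb R^2\to\mathbb R^V$ and $b:\mathbb R^2\times\mathbb R\to\mathbb R^V$, both constant for $|y-y^0|\ge1/5$, with the following property. For no $(y,\tau)$ does the state $(x(y),b(y,\tau))$ have a balanced packing with $(R,S)=y$ and $M=\tau$.*

**Proof.** By Lemmas 4.3–4.5 there is a good map $h$ from a disc with finitely many holes into the space of states, with two properties:

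- its outer boundary is the restriction of $\sigma$ to the circle of radius $1/10$ about $y^0$;
- each inner boundary is a commutator of two good loops in some $\mathcal F_U$.

Each inner boundary therefore extends to a good map from a torus with one hole into $\mathcal F_U$.

Fix $K\ge3$ so that no reading along $h$ equals $y^0$. Call a state of $\mathcal F_U$ *$\theta$-critical* if some matching has, among its edges not containing $p$, largest $X$ within $3\theta$ of $1$ and smallest $X$ within $3\theta$ of $-1$. By compactness, choose $\theta\in(0,1/10)$ such that all readings along $h$ are farther than $\theta$ from $y^0$, and no state on the tori is $\theta$-critical.

*Outside the holes.* Here the state will not depend on $\tau$. Let $e(y)=(y-y^0)/|y-y^0|$. Identify the disc with $\{|y-y^0|\le\theta\}$ in such a way that $h(y)=\sigma(y^0-e(y)/10)$ on its boundary, and use the state $h(y)$. Its readings differ from $y$ by the choice of $\theta$.

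For $|y-y^0|\ge\theta$ use $\sigma(y^0-\kappa e(y))$, where $\kappa$ decreases from $1/10$ to $0$ as $|y-y^0|$ goes from $\theta$ to $1/5$, and stays $0$ afterwards. The reading $y^0-\kappa e(y)$ again differs from $y$.

*Inside a hole $\Omega$.* Attach a small handle to $\Omega\times\{1/2\}$, obtaining a torus with one hole $\Sigma\subset\Omega\times[1/3,2/3]$. It separates $\Omega\times[0,1]$ into a lower and an upper region. Map $\Sigma$ into $\mathcal F_U$ by the extension chosen above, and map $\partial\Omega\times[0,1]$ by $h$. Since $\mathcal F_U$ is convex, this extends to a continuous map $\tilde h:\Omega\times[0,1]\to\mathcal F_U$.

Let $N$ be the compact set where $\tilde h$ is $\theta$-critical. It misses $\Sigma$ and $\partial\Omega\times[0,1]$. So it is the disjoint union of compact sets $N_-$ and $N_+$, lying in the lower and upper regions.

Choose $\varepsilon\in(0,\theta]$ with $\varepsilon\le1/(1+10|b_l|)$ for all $l\in L$ along $\tilde h$. Then choose $\eta>0$ with $(4+K)\eta<\varepsilon/3$. Modify two entries of $\tilde h(y,\zeta)$ continuously:

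- $x_p\in[-\varepsilon,0]$ depends only on $y$, vanishes on $\partial\Omega$, and equals $-\varepsilon$ on the projection of $N$;
- $b_p\in[\eta,1/10]$ equals $\eta$ on $N_-$, and equals $1/10$ on $N_+$ and on $\partial\Omega\times[0,1]$.

At $(y,\tau)$ use this modified state with $\zeta=(y_2-\tau)/\varepsilon$, truncated to $[0,1]$. Then $x$ depends only on $y$, and the definition agrees with $h$ on $\partial\Omega$.

Suppose that a balanced packing has $(R,S)=y\in\Omega$ and $M=\tau$. Let $l$ be the partner of $p$, and let $\nu=b_p/(b_p+|b_l|)$ be its weight. Since $K\ge3$, we have $S=M-m$, where
$$m=\min\{0,\ (1-\nu)x_p+(3+K)\nu\}\in[-\varepsilon,0].$$
Hence $\zeta=-m/\varepsilon$.

The largest $x$-value of a part is $y_2+m$, which is within $2\theta$ of $1$. The smallest is $y_2+m-y_1$, which is within $3\theta$ of $-1$. Neither is attained at $\{o\}$ or at the edge $pl$. So $(y,\zeta)\in N$, and $x_p=-\varepsilon$.

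On $N_+$ we have $\nu\ge\varepsilon$, so $m=0$ and $\zeta=0$. This contradicts $\zeta\ge1/3$. On $N_-$ we have $\nu\le\eta$, so $m<-2\varepsilon/3$ and $\zeta>2/3$. This contradicts $\zeta\le2/3$. $\square$

### 4.4. The counterexamples

We now compute $R$, $S$ and $M$ by three coordinates. The device is a class of $r-1$ equal vertices, which some group must miss. It is familiar from Sierksma's configuration and from [22].

**Proof of Theorem 4.1.** Add to $V$ three classes of $r-1$ vertices each, for a total of $5(r-1)+1$. With $K,x,b$ from Proposition 4.1, assign the vectors
$$\big(1,\,0,\,K\mathbf 1_{v\in\{o,p\}},\,x_v,\,b_v\big)\quad\text{to } v\in V,$$
$$(0,1,1,1,0),\quad(0,1,0,0,0),\quad(0,0,1,0,0)\quad\text{to the three classes}.$$
For $w\in\mathbb R^4$ put $w_0=1-w_1-w_2$. Evaluate $x$ and $b$ at
$$y=(w_1/w_0,\ w_2/w_0-K),\qquad\tau=w_3/w_0,$$
and use their constant values if $w_0\le0$. Divide each vector by the sum of its first three entries, and delete its first entry. The resulting $\varphi_i(w)\in\mathbb R^4$ are the coefficients of a triangular map $f$.

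Suppose that $r$ points with disjoint supports have the same image $w$. Then $(w_0,w)$ is written in $r$ ways, with disjoint supports, as a nonnegative combination of the displayed vectors. Let $\gamma_j,\beta_j,\beta'_j$ be the total coefficients of the three classes in the $j$th combination. Each class has only $r-1$ vertices, so
$$\min_j\gamma_j=\min_j\beta_j=\min_j\beta'_j=0. \tag{5}$$

If $w_0=0$, no vertex of $V$ is used. Then $\gamma_j=w_3$ for all $j$, so all $\gamma_j$ vanish. In the same way $w_1=w_2=0$, which contradicts $w_0+w_1+w_2=1$.

If $w_0>0$, divide all coefficients by $w_0$. Those on $V$ form a packing $\mu$, which is balanced by the last coordinate. For all $j$,
$$\tau=x(\mu_j)+\gamma_j,\qquad y_1=\gamma_j+\beta_j,\qquad y_2+K=\gamma_j+K(\mu_{jo}+\mu_{jp})+\beta'_j.$$
By (5), these equations give $\tau=M$, $y_1=R$ and $y_2=S$. This contradicts Proposition 4.1, so $f$ is an almost $r$-embedding.

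For general $d$, let $m=\lfloor(d+1)/5\rfloor$. By Lemma 4.2, join $m$ copies of $f$ with $d+1-5m$ copies of the map from the simplex on $r-1$ vertices to $\mathbb R^0$. The result has $(d+1)(r-1)+m$ vertices and takes values in $\mathbb R^d$. Lemma 4.1 completes the proof. $\square$

For the Euclidean norm, any $d(r-1)+1$ demand points outside a closed half-space $Y$ have an efficient $r$-partition, for every $r$: project them onto $\partial Y$ and apply Tverberg's theorem. By Corollary 3.1, the same count works for every norm when $r$ is a prime power and $\mathrm{WE}(F)\cap Y=\emptyset$. The next result shows that this restriction on $r$ is necessary.

**Theorem 4.2.** *Let $r$ not be a prime power. There are a norm on $\mathbb R^5$, a closed half-space $Y$, and $5(r-1)+1$ demand points whose distance functions satisfy $\mathrm{WE}(F)\cap Y=\emptyset$ and have no efficient $r$-partition. The norm can be taken smooth off the origin and arbitrarily $C^2$-close to the Euclidean norm on the unit sphere, the demand points depending on this choice.*

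**Proof.** Consider the four-dimensional map $f$ above, smoothed as in Section 4.1. We have $\varphi^\circ_{i1}=\varphi^\circ_{i2}=0$. We may also assume that $\varphi^\circ_{i3}$ and $\varphi^\circ_{i4}$ vanish unless $(w_1,w_2)$ lies in a compact subset of the open triangle $\{w_0,w_1,w_2>0\}$. Each point $(c_{i1},c_{i2})$ lies on the boundary of this triangle.

Put $h_i=H^i$ and $\Phi_t(\xi)=\sum_jh_j^{-1}\varphi^\circ_{jt}(c_j+h_j\xi)$, where only the first $t-1$ coordinates of the arguments are used. Then
$$h_i\Phi_t\Big(\frac{w-c_i}{h_i}\Big)=\varphi^\circ_{it}(w)+\sum_{j\ne i}\frac{h_i}{h_j}\,\varphi^\circ_{jt}\Big(c_j+\frac{h_j}{h_i}(w-c_i)\Big).$$
For large $H$, the terms with $j>i$ are $O(1/H)$, and those with $j<i$ vanish over the triangle. So replacing $\varphi^\circ_{it}$ by the left-hand side preserves the almost $r$-embedding.

Apply Lemma 4.1 with $\chi_i(\xi)=\chi(\xi/h_i)$ for one cutoff $\chi$. Formula (3) becomes
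$$F_i(z)=|z-a_i|^2+h_i^2\,G\big((z-a_i)/h_i\big),$$
with a single function $G$, supported in $\operatorname{supp}\chi$ and arbitrarily small in $C^2$. On $\mathbb R^4\times\mathbb R$ define
$$\|(\xi,s)\|^2=|\xi|^2+s^2+s^2G(\xi/s),$$
where the last term is $0$ for $s=0$. This function is even, homogeneous of degree two and smooth off the origin, and its Hessian is close to twice the identity. Hence it is the square of a norm. It is strictly increasing in $s>0$.

Take the demand points $(a_i,-h_i)$ and $Y=\{s\ge0\}$. At every point of $Y$, decreasing $s$ improves all the distances. So $Y$ misses the unconstrained solution set, and all constrained solutions lie on $\{s=0\}$. There the squared distances are $F_i+h_i^2$, which have no efficient $r$-partition. $\square$

## 5. Concluding remarks

For the criteria considered here, nondominated sets in the plane satisfy Tverberg's theorem as well as the Carathéodory-type results of [1]. From dimension four on, the Tverberg property holds for all such criteria exactly when the number of groups is a prime power. In the other cases, smoothness and strong convexity do not restore it.

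Two questions are not settled here when $r$ is not a prime power. The first is whether $T(3,r)=4r-3$. Our construction needs the coordinate $\tau$ both to let $x$ vary with $y$ and to carry the handles, and we do not see how to avoid it. The second is the exact value of $T(d,r)$ for $d\ge4$.

## Appendix A

**Proof of Lemma 3.1.** Put $k=3r-2$ and suppose that the conclusion fails. For large $|w|$, all the $g_j(w)$ lie well inside an open half-plane. So the failure persists under small uniform perturbations. Smooth the $g_j$ and add generic constants. We may then assume that at no point do two of them vanish, or four of them lie on a line through $0$, since these conditions have codimension at least three.

All half-planes below are closed and bounded by a line through $0$. We use Birch's observation [9]: if every half-plane contains at least $s$ of $3s$ nonzero vectors, then in their cyclic order each triple $\{j,j+s,j+2s\}$ has $0$ in its convex hull.

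Let $C$ be the compact set of points $w$ at which every half-plane contains at least $r$ of the $g_j(w)$. For $w\notin C$, the set $Q(w)$ of vectors having positive inner product with at least $2r-1$ of the $g_j(w)$ is nonempty.

As in Greenberg's voting theorem [23], any three members of $Q(w)$ share such an index, because $3(r-1)<k$. By Carathéodory's theorem, $0\notin\operatorname{conv}Q(w)$. A partition of unity gives a continuous unit field $v$ on $\mathbb R^2\setminus C$, with values in the convex cone generated by $Q(w)$. It has degree one on large circles, where $w\in Q(w)$.

When no $g_j(w)$ vanishes, list their arguments in nondecreasing order, with $\vartheta_{j+k}=\vartheta_j+2\pi$. Let $O$ be the open set where no vector vanishes and at most one $j$ modulo $k$ has $\vartheta_{j+r}-\vartheta_j\ge\pi$.

We claim that $C\subseteq O$. At a point of $C$, a zero vector together with Birch's triples on the remaining vectors would give a partition. So no vector vanishes, and all the differences $\vartheta_{j+r}-\vartheta_j$ are at most $\pi$. Suppose that two of them equal $\pi$.

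- If the two antipodal pairs are disjoint, remove them. Every half-plane in general position, and hence every half-plane, still contains $r-2$ of the remaining $3(r-2)$ vectors. Birch's triples complete a partition.
- If the pairs are $\{j,j+r\}$ and $\{j+r,j+2r\}$, then $\vartheta_{j+2r}=\vartheta_{j+k}$. So $r\ge4$ vectors lie on a line, which was excluded.

This proves the claim.

On $O\setminus C$ there is a unique $j$ modulo $k$ with $\vartheta_{j+r}-\vartheta_j>\pi$. The functions $u=e^{\mathrm i\vartheta_j}$ and $\Theta=\sum_{m=0}^{k-1}(\vartheta_{j+m}-\vartheta_j)$ are continuous there. A half-plane containing at most $r-1$ of the vectors has its directions inside the arc $(\vartheta_j,\vartheta_{j+r})$, so it misses $u$. Hence $v=ue^{\mathrm i\beta}$ with $|\beta|<\pi/2$, and
$$v^k=e^{\mathrm i(k\beta-\Theta)}\prod_m\frac{g_m}{|g_m|}\quad\text{on }O\setminus C.$$
Multiply the exponent by a continuous function that vanishes near $C$ and equals $1$ outside a compact subset of $O$. We obtain a continuous map from $\mathbb R^2$ to the circle that equals $v^k$ far away. It has degree $k\neq0$ on large circles, which is impossible. $\square$

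**Proof of Lemma 4.3.**

(i) Use the endpoints of the intervals as coordinates. The set where all $X<1$ is convex, and its compact subsets are good. The set where all $|X|<1$ is convex and clear.

Take a state with all $X<1$ and no feasible matching. Shrink its intervals, keeping the right ends of the $J_u$ and the left ends of the $J_l$ fixed. This creates no feasible matching and leads into the convex set where all $X<-1$. Hence $D_U$ is well defined.

A small ball about a $\pi$-wall is good. Its non-clear states are those where the minimum of $X$ over $\pi$ equals $-1$. The conditions $X>-1$ on the edges of $\pi$ are independent linear inequalities, so both sides of this hypersurface are connected. The crossing class is therefore well defined and locally constant on the set of $\pi$-walls.

The separated $\pi$-walls with a given left-to-right order of the pairs form a connected set. To interchange adjacent pairs $ul$ and $u'l'$, move the other pairs far away and take
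$$J_{u'}=[0,10],\quad J_{l'}=[5,15],\quad J_l=[t-1,t],\quad J_u=[t,t+1],\qquad -5\le t\le20.$$
The only competing matching uses $ul'$ and $u'l$. We have $X_{ul'}=-1$ only at $t=15$, when $J_l$ misses $J_{u'}$. We have $X_{u'l}=-1$ only at $t=0$, when $J_u$ misses $J_{l'}$. So all these states are $\pi$-walls, and $\alpha_U(\pi)$ is well defined.

(ii) Fix pairwise disjoint intervals $J_l$, $l\in L$. Consider states $s$ in which the ends of all the $J_u$ lie outside $\bigcup J_l$. Let $\Lambda(s)$ be the class of the path that moves the left end of one $J_u$ to the right until $J_u$ meets no $J_l$.

This class does not depend on $u$. Moving two left ends independently gives a square in which no edge has $X=1$, and its two far sides have no feasible matching.

If $J_u$ contains $J_{l_1},\dots,J_{l_m}$ in this order, cut the path into $m$ pieces, the $i$th of which crosses $J_{l_i}$. In the $i$th piece, move the right end of $J_u$ into the gap following $J_{l_i}$. Only edges at $u$ can have $|X|=1$ during this homotopy, so it is good, and its ends are clear. Therefore
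$$\Lambda(s)=\Lambda(s_1)\cdots\Lambda(s_m),$$
where in $s_i$ the interval $J_u$ contains only $J_{l_i}$.

Start with every $J_u$ containing every $J_l$, so that $\Lambda(s)=D_U$, and apply this formula to each $u$ in turn. We obtain one factor for each map $U\to L$. If the map is not bijective, no matching is ever feasible, and the factor is $1$. If it is a bijection $\pi$, shrinking each $J_u$ close to $J_{\pi(u)}$ shows that the factor is $\alpha_U(\pi)$.

(iii) Give both vertices of each of the other $n-1$ edges of $\pi$ the same interval of radius $1$, with centers $10,20,\dots$. Call these vertices *far*. They have $b=\pm1$ and $|x|\le m:=10n$. Put $x_o=b_o=0$, $H=2m+3$, $x_u=H$ and $x_l=-H$. Let $(b_u,b_l)$ range over $[-1/4,1/4]^2$.

Consider a balanced packing with $R\le2$. Some part contains only far vertices, so all parts have $|x|\le m+2$. Thus neither $u$ nor $l$ is a single-vertex part. No far vertex is one either, since the median of $b$ lies in $[-1/4,1/4]$. So $\{o\}$ is a part and the other parts are pairs.

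A pair joining $u$ or $l$ to a far vertex would have $|x|\ge(4H-m)/5>m+2$. A far pair outside $\pi$ would have $|x|\ge5$. Hence the pairs are those of $\pi$. All parts have $x$-value $0$, except for $ul$, whose value we call $X$. For $K\ge2$ the reading is $(|X|,\max\{X,0\})\ne y^0$. So the square is good.

Its boundary lies in $\mathcal B$, except for the two arcs on which $b_ub_l<0$ and
$$X=-H\,\frac{b_u+b_l}{b_u-b_l}\in[-2,2].$$
One arc lies in $\mathcal I_U$ and the other in $\mathcal I_{U'}$. Since $X$ is unchanged by $(b_u,b_l)\mapsto(-b_u,-b_l)$, we can orient the boundary so that $X$ decreases along both. Each arc is clear except at $X=-1$, where it crosses a separated $\pi$-wall. Therefore $\alpha_U(\pi)\,\alpha_{U'}(\pi)=1$.

(iv) It suffices to compare $U$ with $U'=(U\setminus\{u\})\cup\{l\}$, where $u\ne p$. Now call the vertices other than $o,p,u,l$ far. Give them $b=1$ on $U$ and $b=-1$ on $L$. For $|t|\le1/10$ and $(s_1,s_2)\in[1/2,2]^2$, put
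$$b_o=0,\quad b_p=|t|,\quad b_u=t,\quad b_l=-t,$$
$$x_o=x_p=0,\qquad x_u=x_l=-s_2,\qquad x=s_1\text{ on the far vertices}.$$

Let $t=0$. The median of $b$ is $0$, and only $n-2$ vertices have $b>0$. In a balanced packing, one of the $n+1$ parts avoids these vertices and $u,l$, so it is supported in $\{o,p\}$. Likewise one part is supported in $\{u,l\}$. Another part contains only far vertices. So for $K\ge2$ the reading is exactly $(s_1+s_2,\,s_1)$. These states define $\sigma$.

Let $t>0$. The state lies in $\mathcal I_U$, and all edges have $-s_2\le X\le s_1$. Every matching has a far edge, with $X=s_1$, and its edge at $u$ has $X\le(-s_2+ts_1)/(1+t)$. Hence no matching is feasible if $s_1=2$ or $s_2=2$, and the state is clear if $s_2=1/2$. The remaining side of the square, $s_1=1/2$, is a path defining $D_U$. For $t<0$ the same holds with $U'$ and $l$ in place of $U$ and $u$.

The boundary of the square therefore gives a good homotopy of loops as $t$ varies. Here $S=M$ for all $t$ once $K\ge2$, because $x_o=x_p=0$ and $x\ge-2$. The base point $(s_1,s_2)=(2,2)$ stays in $\mathcal B$. So $D_U=D_{U'}$, and the loop at $t=0$ represents this element. $\square$

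**Proof of Lemma 4.5.** In $\mathcal F_U$ we have $J_p=[-10,10]$ and $J_v=[2\rho_v,4\rho_v]$ for $v\ne p$, where $0<\rho_v\le1$. Call $u\in U$ *idle* if $J_u$ meets no $J_l$. A state with an idle vertex is clear. Take as base state $\rho_l=1$ on $L$ and $\rho_u=10^{-n-1}$ on $U\setminus\{p\}$.

Given $\pi$, choose distinct $u_1,u_2\in U\setminus\{p\}$ and follow these steps.

1. Move the $\rho_l$ to the values $10^{-1},\dots,10^{-n}$, giving the smallest to $\pi(u_1)$. Move $\rho_u$ to $\rho_{\pi(u)}$ for all $u\ne p,u_1$. The vertex $u_1$ stays idle.
2. Increase $\rho_{u_1}$ to $3\cdot10^{-n}$. At the end $u_1$ is idle again.
3. Return $\rho_{u_2}$ to its base value, and then return all the other radii. One of $u_1,u_2$ is idle throughout.

In step 2 only one edge can have $|X|=1$, so the loop is good. Its only non-clear state occurs at $\rho_{u_1}=2\cdot10^{-n}$. This is a $\pi$-wall, crossed in the direction of Definition 4.2. Shrinking $J_p$ to $J_{\pi(p)}$ joins it, through $\pi$-walls, to a separated one. Hence the loop has class $\alpha_U(\pi)$. $\square$
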